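# Number of directions retained by parallel analysis and entropic repulsion of Wishart eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horn's parallel analysis keeps principal components as long as the $j$-th sample eigenvalue exceeds the mean, or a fixed percentile, of the $j$-th eigenvalue of pure noise. We find the tail of the number $N_+$ of retained components. For $M\times N$ white Gaussian data of known variance, $M\ge N$, we prove that $\ln P(N_+\ge k)\sim-\frac{2}{9\pi^2}\ln^3k$ for $1\ll k\le N/2$. The constant does not depend on the Dyson index $\beta$, the aspect ratio or the percentile, and an explicit correction extends the formula to $k=N$. For real or complex Gaussian data with $M\asymp N$ and $r$ factors above the detection threshold, $1\ll r\le N^{o(1)}$, the rule retains exponentially many directions: $\ln N_+\sim\min(\pi\sqrt{\beta/2}\,r,\ln N)$. For real data with weak delocalized factors and $N/M$ away from $0$ and $1$, we prove an exponential lower bound for the permutation version as well. The main tool is a sharp estimate of the probability that the eigenvalue counting function stays above a hard wall.

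---

Principal Component Analysis replaces $M$ measurements of $N$ variables by their projections on the leading eigenvectors of the sample covariance matrix. A stopping rule decides, from the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, how many of these directions to keep. To interpret the resulting number $N_+$, one needs its distribution under competing models, beginning with pure noise.

The Kaiser–Guttman rule compares all eigenvalues with one threshold. Majumdar and Vivo [1] computed its large deviations for nearly square Wishart matrices, as an input for Bayesian model comparison. They asked about rectangular matrices and called for better rules built on random matrix null models. The standard rule of this kind is Horn's parallel analysis [2], which gives each eigenvalue its own threshold:
$$N_+=\max\{k\ge0:\ \lambda_j>q_j\ \text{ for all } j\le k\}.\tag{1}$$
Here $q_j$ is the mean or a percentile of $\lambda_j$ for pure noise. In the version of Buja and Eyuboglu [3], the noise is produced by permuting each column of the data independently.

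The first comparison in (1) is essentially a Tracy–Widom test [4]. For suitable factor models, Dobriban [5] proved that the permutation rule keeps the eigenvalues a fixed distance above the noise edge and discards those a fixed distance below it; see also [6]. With $r$ detectable factors, this leaves $N_+$ anywhere between $r$ and $o(N)$. To go further one must control many strongly correlated comparisons at once. The largest fluctuation of the bulk eigenvalues is known to leading order [7,8], but (1) asks for all fluctuations to have the same sign. For the planar Gaussian free field this is the entropic repulsion problem solved by Bolthausen, Deuschel and Giacomin [9]. We know of no earlier counterpart for eigenvalues. We prove one here and apply it to (1).

Our results are as follows. Let $\mathbf X$ be an $M\times N$ standard Gaussian matrix, $M\ge N$, with real, complex or quaternion entries ($\beta=1,2,4$). Put $\mathbf W=\mathbf X^\dagger\mathbf X/M$ and $c=N/M$. For other $\beta\geq1$, the eigenvalues are defined by the density (5) below. We allow any deterministic thresholds such that, for the eigenvalues of $\mathbf W$ and a fixed $\alpha>0$,
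$$\alpha\le P(\lambda_j>q_j)\le1-\alpha\qquad(1\le j\le N).\tag{2}$$
This covers fixed percentiles and, as shown below, the means.

**Theorem 1 (pure noise).** *Fix $\beta\ge1$ and $\alpha$. As $k\to\infty$, uniformly in $M\ge N\ge k$ and in thresholds satisfying (2),*
$$\ln P(N_+\ge k)=-\frac{2}{9\pi^2}\left(\ln^3k+R\right)+o(\ln^3k),\tag{3}$$
*where $R=3\ln^3N-2\ln^3\max(g,k')-\ln^3k'$, with $k'=N+1-k$ and $g=\min(M-N,N)$.*

For $k\le N/2$ the correction $R=O(\ln^2k)$ is negligible. The shape of the matrix matters only at the far end of the range. All $N$ directions are retained with probability $\exp[-(\frac{4}{9\pi^2}+o(1))\ln^3N]$ when $c$ stays away from $1$, and the constant doubles when $M-N=O(1)$.

If $N\to\infty$ first, the same tail holds for non-Gaussian data and for correlation matrices.

**Corollary.** *Let $\mathbf X$ have i.i.d. real entries with mean $0$, variance $1$ and subexponential tails, and let $N/M$ converge in $(0,1)$. Apply (1) to $\mathbf X^T\mathbf X/M$, or to the correlation matrix obtained by scaling the columns to unit length. Let $q_j$ be the upper $\alpha$-quantile for the corresponding Gaussian matrix. Then $N_+$ converges in law to a finite variable $N_\infty$ whose law depends only on $\alpha$, and $\ln P(N_\infty\ge k)\sim-\frac2{9\pi^2}\ln^3k$.*

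Now let the Gaussian data be $\mathbf X\Sigma^{1/2}$, with $\Sigma=\mathbf 1+\mathbf V\mathbf D\mathbf V^\dagger$. Here $\mathbf V$ has $r$ orthonormal columns and $\mathbf D$ is diagonal. A factor produces an outlier when its entry of $\mathbf D$ exceeds $\sqrt c$ [10].

**Theorem 2 ($r$ factors).** *Fix $\beta\in\{1,2\}$ and $\delta>0$. Let $N\to\infty$ with $\delta\le c\le1$, $r\le N^{o(1)}$ and $\mathbf D\ge\sqrt c+\delta$. Apply (1), with the pure-noise thresholds (2), to the eigenvalues $\tilde\lambda_j$ of $\Sigma^{1/2}\mathbf W\Sigma^{1/2}$.*

*(a) If $k\to\infty$ and $k\le N^{1-\delta}$, then*
$$\ln P(N_+\ge k)=-\frac{2}{9\pi^2}\Big(\ln k-\pi\sqrt{\beta/2}\;r\Big)_+^3+o(\ln^3k).\tag{4}$$

*(b) If $r\to\infty$, then $\ln N_+/\min(\pi\sqrt{\beta/2}\,r,\ln N)\to1$ in probability.*

*(c) Suppose also that $\beta=1$, $c\le1-\delta$, $r\to\infty$ and $\max_i(\Sigma_{ii}-1)\le N^{-1+o(1)}$. Take for $q_j$ instead the upper $\alpha$-quantile of the $j$-th eigenvalue under independent column permutations, computed exactly or from a fixed number of draws. Then $\ln N_+\ge(1-o(1))\min(\pi r/\sqrt8,\ln N)$ with probability tending to one.*

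Thus, in the setting of (b), about $0.45\ln N$ real factors suffice for the rule to retain $N^{1-o(1)}$ directions.

The derivation starts from the joint density of the ordered eigenvalues of $\mathbf W$, which is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)_+^\beta\ \prod_i\lambda_i^{\beta(M-N+1)/2-1}e^{-\beta M\lambda_i/2}.\tag{5}$$
Two of its properties will be used.

First, each pair factor is a log-concave function of a difference. So (5) is multivariate totally positive of order two, and increasing events are positively correlated (the FKG inequality [11]).

Second, for $\beta\ge1$ the singular values $x_j=\sqrt{\lambda_j}$ have a log-concave joint density. In particular the $L^1$ and $L^2$ norms of the quadratic polynomial $f=x_j^2-Ex_j^2$ are comparable [12]. Since $\|f\|_1/2\le\|f\|_2P(\pm f>0)^{1/2}$, the means satisfy (2).

Below, $C$ denotes constants depending only on the fixed parameters, and $L$ is a large parameter. We map the strip $\zeta=t+is$, $0<s<\pi/2$, onto the upper half-plane by
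$$z(\zeta)=1+c+2\sqrt c\,\tanh\zeta .$$
The real axis goes to the Marčenko–Pastur support $(z_-,z_+)$, where $z_\pm=(1\pm\sqrt c)^2$. In the variable $t$, the Marčenko–Pastur density $\rho$, normalized to mass $N$, satisfies
$$\frac1{\rho(t)}=\frac{\pi}{4N}\cosh^2t\,\big(z_+e^t+z_-e^{-t}\big)\asymp\frac1N\begin{cases}e^{3t},&t\ge0,\\ e^{|t|}+(g/N)^2e^{3|t|},&t\le0.\end{cases}\tag{6}$$
Hence $\Lambda=\ln\rho$ is concave, $|\Lambda'|\le3$, and the set $\{0\le\Lambda\le3L\}$ has length $O(L)$.

Put $n(t)=\#\{j:\lambda_j>z(t)\}$ and $\bar n(t)=\int_t^\infty\rho$. Define $t_j$ by $\bar n(t_j)=j-\frac12$. By (6), $\rho(t_j)\asymp\min(j,N+1-j)$. The fluctuations are described by
$$Y(\zeta)=\sum_i\ln(z(\zeta)-\lambda_i)-\int\ln(z(\zeta)-z(t))\rho(t)\,dt,\qquad h=\sqrt\beta\,\operatorname{Im}Y .$$
On the real axis, $h(t)=\pi\sqrt\beta\,(n(t)-\bar n(t))$. Both theorems rest on the following estimate.

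**Theorem 3 (hard wall).** *Fix $\beta\ge1$ and $\kappa>0$. As $L\to\infty$, uniformly in $M\ge N$, in $a\ge-L$, and in intervals $I$ on which $\kappa L\le\Lambda\le2L$,*
$$\ln P(h\ge-a\text{ on }I)=-\frac1{\pi^2}\int_I\big(\sqrt2\,\Lambda(t)-a\big)_+^2\,dt+o(L^3).\tag{7}$$

The mechanism is simple. The field $h$ has dips of depth $\sqrt2\Lambda$ below its local average, so that average must rise to keep them above the wall. A slowly varying lift $u$ costs $\pi^{-2}\int u^2$.

To make this precise, introduce the kernel
$$\mathcal K(\zeta,\zeta_1)=\frac12\ln\frac{\cosh(t-t_1)+\cos(s-s_1)}{\cosh(t-t_1)-\cos(s+s_1)} .$$
For $s,s_1\le\pi/4$ it satisfies
$$0\le\mathcal K\le\ln\coth\frac{|t-t_1|}2,\qquad\int_{\mathbb R}\ln\coth\frac{|t|}2\,dt=\frac{\pi^2}2,\tag{8}$$
$$\mathcal K=-\ln\max(|t-t_1|,s,s_1)+O(1)\quad\text{if }|t-t_1|\le1.\tag{9}$$
For a real measure $\nu$ of total variation $\|\nu\|$, write $\mathcal K\nu=\int\mathcal K(\cdot,\zeta_1)\,d\nu(\zeta_1)$ and $\mathcal E(\nu)=\langle\nu,\mathcal K\nu\rangle$. Let $P_\nu$ be the law (5) reweighted by $e^{\langle\nu,h\rangle}$. Write $h_I$ for the average of $h$ over a segment $I$, and set
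$$\mathcal D_L=\{t+is:\ \Lambda(t)\le3L,\ \ L^{10}/\rho(t)\le s\le\pi/4\}.$$

The next two lemmas are proved in the Supplemental Material. The proofs use Johansson's loop equation method [13] and adapt the moment argument of Bourgade, Mody and Pain [14].

**Lemma 1.** *If $\nu$ is carried by $\mathcal D_L$ and $\|\nu\|\le L^3$, then*
$$E_\nu h=\mathcal K\nu+O(1)\ \text{ on }\mathcal D_L,\qquad\ln Ee^{\langle\nu,h\rangle}=\tfrac12\mathcal E(\nu)+O(\|\nu\|).$$

**Lemma 2.** *Let $I$ be a real interval with $|I|\le\pi/4$. Let $t\in I$, $0<s\le\pi/4$ and $p\ge1$.*

*(a) If $s\le|I|$, then $\|h_I-h_{I+is}\|_p\le C\sqrt p\,\frac{s}{|I|}\ln\frac{e|I|}{s}$.*

*(b) $\|h_I-h(t+is)\|_p\le C\sqrt p\,(1+|\ln(s/|I|)|)$.*

*(c) If $\rho(t)\ge L^{14}$ and $\hat t=t+iL^{10}/\rho(t)$, then $\|h(t)-h(\hat t)\|_p\le C\sqrt p\,\ln L$. For $p\le L$ this also holds under $P_\nu$, if $\nu$ is carried by $\mathcal D_L\cap\{s=1/L\}$ and $\|\nu\|\le L^3/2$.*

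Apply Lemma 1 with $L=\Lambda(t)$ and $\nu$ a point mass at $\hat t$, where $\mathcal K(\hat t,\hat t)\le\Lambda(t)$. Markov's inequality and Lemma 2(c) give, for each $\varepsilon>0$ and $\Lambda(t)$ large,
$$P(|h(t)|\ge x)\le4e^{-(1-\varepsilon)x^2/2\Lambda(t)},\qquad0\le x\le\Lambda(t)^4.\tag{10}$$
The event $\lambda_j>z(t)$ is the event $n(t)\ge j$. So (2) and (10) locate the thresholds: when $\Lambda(t_j)$ is large,
$$z(t_{j+b})\le q_j\le z(t_{j-b})\quad\text{for integers } b\ge\Lambda(t_j)^{2/3}\text{ with }1\le j\pm b\le N.\tag{11}$$

We now show that suppressing the dips is much more costly than lifting the field. For the free field this comes from the Markov property. Here we use the convexity of the logarithmic interaction, in the spirit of [15]. We combine it with a multiscale second moment [16], which concentration upgrades as in [17].

**Lemma 3.** *Fix $\kappa,\varepsilon>0$. Let $I$ have length $1/2$, with $\kappa L\le\Lambda\le2L$ on $I$, and let $\Lambda_I$ be the value of $\Lambda$ at its center. For large $L$,*
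$$P\Big(\inf_Ih>h_I-\sqrt2\,\Lambda_I+\varepsilon L\Big)\le e^{-L^4}.$$

*Proof. Step 1: linear coordinates.* Let $v_j$ be $N$ times the Marčenko–Pastur probability of $(\lambda_j,\infty)$. Let $\mathcal G$ be the event that $|v_j-j|\le L^3$ whenever $t_j$ is within distance $1$ of $I$. It is convex in the singular values, and $P(\mathcal G^c)\le e^{-L^5/C}$ by (10). On $\mathcal G$ we have $|h|\le CL^3$ on $I$.

To a block of indices $B=\{j_0+1,\dots,j_1\}$ attach the interval $I(B)=\{t:j_0\le\bar n(t)\le j_1\}$. Tile $I$, up to a remainder of length $O(L^{-10})$, by the intervals of consecutive blocks $J$ of size $2^d\asymp e^{\Lambda_I}L^{-10}$. Call these blocks *boxes*. Halve each box repeatedly, down to *leaves* of size $2^{d_0}\asymp L^{11}$.

Let $\sigma_J$ be the value of the mean spacing $(\sqrt z)'/\rho$ at the center of $I(J)$, and put
$$y_j=\pi\sqrt\beta\,\big(x_j-\sqrt{z(t_j)}\big)/\sigma_J\qquad(j\in J).$$
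The logarithm of the mean spacing has bounded derivative. Hence $y_j=\pi\sqrt\beta\,(j-v_j)+O(1)$ on $\mathcal G$. On $\mathcal G$ we also have
$$\int_{j_0}^{j_1}\big(\#\{i:v_i<v\}-v\big)\,dv=\sum_{j\in B}\big(j-\tfrac12-v_j\big)+O(L^6).$$
Indeed, only the $O(L^3)$ indices near the ends of $B$ contribute to the difference, each by $O(L^3)$. Therefore, for every dyadic block $B$ from leaves to boxes, the average $y_B$ of the $y_j$ satisfies
$$y_B=h_{I(B)}+O(1)\quad\text{on }\mathcal G.\tag{12}$$

*Step 2: concentration.* In the variables $x_j$, the Hessian of minus the log-density in a direction $\dot x$ is at least
$$\beta M|\dot x|^2+\beta\sum_{i<j}\frac{(\dot x_i-\dot x_j)^2}{(x_i-x_j)^2}.$$
Let $B$ be a dyadic block with halves $B'$ and $B''$. On $\mathcal G$ we have $|x_i-x_j|\le C|B|\sigma_J$ for $i,j\in B$. The sets of pairs $B'\times B''$ are disjoint. By Jensen's inequality, the Hessian on $\mathcal G$ dominates the constant quadratic form
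$$\mathcal Q(\dot x)=\beta M|\dot x|^2+C^{-1}\sum_B(\dot y_{B'}-\dot y_{B''})^2.$$
Since $\mathcal G$ is convex, every $f$ that is $1$-Lipschitz for $\sqrt{\mathcal Q}$ satisfies $P(|f-E[f|\mathcal G]|\ge x\mid\mathcal G)\le2e^{-x^2/2}$ [18].

Let $Z_J=\max_B(y_J-y_B)$, the maximum being over the leaves of $J$. Each $y_J-y_B$ is a sum of at most $3L$ terms $\pm\frac12(y_{B'}-y_{B''})$, one per generation. Different boxes involve different terms. Thus
$$\sum_J\omega_JZ_J\ \text{ has Lipschitz constant at most }\ C\Big(L\sum_J\omega_J^2\Big)^{1/2}.\tag{13}$$

*Step 3: the mean of $Z_J$.* Fix an integer $m$. Put $\ell=(d-d_0)\ln2=\Lambda_I-O(\ln L)$ and $s_l=2^de^{-\Lambda_I-l\ell/m}$ for $0\le l\le m$. Let $t$ range over the centers of the $e^\ell$ leaf intervals of $J$, and define
$$\xi_l(t)=h(t+is_{l-1})-h(t+is_l),\qquad A_t=\{\xi_l(t)\ge\sqrt2\,\ell/m\ \text{ for }1\le l\le m\}.$$
By (9), the covariance that $\mathcal K$ assigns to $\xi_l(t)$ and $\xi_{l'}(t')$ is
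$$\mathbb 1_{l=l'}\,\ln\frac{\max(|t-t'|,s_{l-1})}{\max(|t-t'|,s_l)}+O(1).$$
Lemma 1 and the Gärtner–Ellis theorem give $P(A_t)=e^{-\ell+o(L)}$. This is uniform, since the argument applies along any sequence of parameters.

Given $t,t'$, let $l\ge1$ be the least index with $|t-t'|\ge s_l$, or $l=m$ if there is none. At most $Ce^{\ell(2-(l-1)/m)}$ pairs have a given $l$. For such a pair, the variables $\xi_1(t),\dots,\xi_m(t),\xi_{l+1}(t'),\dots,\xi_m(t')$ have covariance matrix $(\ell/m)\mathbf 1+O(1)$. Apply Lemma 1 and the exponential Markov inequality to $\sqrt2$ times their sum. This gives $P(A_t\cap A_{t'})\le e^{-\ell(2-l/m)+o(L)}$. The second moment inequality then yields
$$P\Big(\bigcup_tA_t\Big)\ge e^{-\ell/m-o(L)}.$$

By Lemma 2(b), outside an event of probability $e^{-L^{4/3}/C}$, every $h(t+is_0)$ is within $L^{2/3}$ of the box average and every $h(t+is_m)$ is within $L^{2/3}$ of its leaf average. With (12), this gives
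$$P\big(Z_J\ge\sqrt2\,\ell-3L^{2/3}\mid\mathcal G\big)\ge e^{-2\ell/m}.$$
Concentration for the single variable $Z_J$ now forces $E[Z_J|\mathcal G]\ge\sqrt2\,\ell-3L^{2/3}-CL/\sqrt m$, with $C$ independent of $m$. For large $m$ and then large $L$, this is at least $\sqrt2\Lambda_I-\varepsilon L/2$.

*Step 4: averaging.* Take $\omega_J=|I(J)|/|I|$ in (13), so that $\sum\omega_J^2\le CL^{-10}$. Given $\mathcal G$, the sum $\sum\omega_JZ_J$ is within $1$ of its mean, except with probability $2e^{-L^9/C}$. By (12), $\inf_Ih\le h_{I(J)}-Z_J+O(1)$ for every box. Average this with the weights $\omega_J$. The untiled remainder contributes $O(L^{-7})$, and the lemma follows. ∎

*Proof of Theorem 3.* Put $u=(\sqrt2\Lambda-a)_+$. Then $u=O(L)$, $u$ has bounded Lipschitz constant, and $|I|=O(L)$.

For the upper bound, cut $I$ into intervals $I'$ of length $1/2$ and discard the remainder. Let $u_{I'}$ be the value of $u$ at the center of $I'$, and let $s=L^{-3}$. By Lemmas 3 and 2(a), outside an event of probability $CLe^{-L^4}$, the wall condition implies
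$$h_{I'+is}\ge u_{I'}-2\varepsilon L\quad\text{whenever }u_{I'}>0.$$
Let $\nu$ have density $2u_{I'}/\pi^2$ on $I'+is$. These inequalities give $\langle\nu,h\rangle\ge\frac2{\pi^2}\int_Iu^2-C\varepsilon L^3$. By (8) and Young's inequality, $\mathcal E(\nu)\le\frac2{\pi^2}\int_Iu^2+O(L^2)$. Lemma 1 and Markov's inequality give the upper bound in (7), up to $C\varepsilon L^3$.

For the lower bound, enlarge $I$ by $\sqrt L$ on each side and raise it to height $1/L$. Let $\nu$ have density $\frac2{\pi^2}(u+\varepsilon L)$ on this segment. By Lemma 1 and (8), the relative entropy of $P_\nu$ with respect to $P$ is
$$\mathrm{Ent}=\tfrac12\mathcal E(\nu)+O(L^2)\le\frac1{\pi^2}\int_Iu^2+C\varepsilon L^3.$$
As both heights tend to zero, $\mathcal K$ converges to its majorant in (8). Hence $\mathcal K\nu(\hat t)=u(t)+\varepsilon L+o(L)$ for $t$ within distance $1$ of $I$. Integrating the first formula of Lemma 1 along $\nu-\gamma\delta_{\hat t}$, $0\le\gamma\le\sqrt2$, gives
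$$\ln E_\nu e^{-\sqrt2h(\hat t)}\le-\sqrt2\,\mathcal K\nu(\hat t)+\Lambda(t)+O(1).$$
Therefore
$$P_\nu\big(h(\hat t)\le-a+\varepsilon L/2\big)\le e^{-\varepsilon L/2}/\rho(t).$$
Sum this over the points $t_j$ within distance $1$ of $I$, using $\sum1/\rho(t_j)=O(L)$. Lemma 2(c) with $p=L$ shows that $|h(t_j)-h(\hat t_j)|\le\varepsilon L/4$ at all these points, with $P_\nu$-probability tending to one. Since $n$ is monotone, passing from the points $t_j$ to all of $I$ loses only $O(1)$.

So the wall event $A$ satisfies $P_\nu(A)\to1$. The entropy inequality $\ln P(A)\ge-(\mathrm{Ent}+\ln2)/P_\nu(A)$ completes the proof. ∎

*Proof of Theorem 1.* Let $I$ be as in Theorem 3. By (11), the event $\{\lambda_j>q_j\text{ for all }t_j\in I\}$ implies $h\ge-CL^{2/3}$ on $I$ shortened by $1$ at each end. It is implied by $h\ge CL^{2/3}$ on $I$ lengthened by $1$ at each end. By (7), its log-probability is
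$$-\frac2{\pi^2}\int_I\Lambda^2\,dt+o(L^3).\tag{14}$$

Let $\mathcal B_\ell$ be the event that $\lambda_j>q_j$ whenever $\Lambda(t_j)\le\ell$. Split these indices according to the ranges $2^{-i-1}\ell<\Lambda\le2^{-i}\ell$, each of which consists of at most two intervals. Apply (14) while $2^{-i}\ell$ exceeds a large constant. Apply (2) to the $O(1)$ remaining indices. The FKG inequality gives
$$P(\mathcal B_\ell)\ge e^{-C\ell^3-C}.\tag{15}$$

Now take $L=\ln k$ and $I=\{t\ge t_k:\Lambda(t)\ge\kappa L\}$. Formula (14) bounds $P(N_+\ge k)$ from above. Formula (14), the bound (15) with $\ell=\kappa L$, and FKG bound it from below. Letting $\kappa\to0$ gives
$$\ln P(N_+\ge k)=-\frac2{\pi^2}\int_{t_k}^\infty\Lambda_+^2\,dt+o(L^3).$$
By (6), $\Lambda$ is within $O(1)$ of a piecewise linear function. This function has slope $-3$ for $t>0$. For $t<0$ it has slope $1$ above the level $\ln g$ and slope $3$ below it. Up to $O(L^2)$, the integral is therefore $\frac19\ln^3k$ if $k\le N/2$. If $k>N/2$, it is
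$$\tfrac19\ln^3N+\tfrac13\big[\ln^3N-\ln^3\max(g,k')\big]+\tfrac19\big[\ln^3\max(g,k')-\ln^3k'\big].$$
Both expressions agree with (3). ∎

*Proof of the Corollary.* For fixed $k$, the $k$ largest eigenvalues, centered and rescaled, converge jointly to the top points of the GOE edge process. This is proved in [19] for Gaussian covariance matrices, and in [20] for the stated non-Gaussian and correlation matrices.

The limiting marginals have no atoms. They are log-concave, being limits of rescaled singular values of Gaussian matrices. Hence their quantiles are unique, and the rescaled $q_j$ converge. So $P(N_+\ge k)$ has the same limit in all cases. Theorem 1, being uniform in $N$, gives the tail of this limit and hence tightness. ∎

We turn to data with $r$ factors. Let $\tilde n$ be the counting function of the $\tilde\lambda_j$. These are the eigenvalues of $\mathbf W+\mathbf W^{1/2}\mathbf V\mathbf D\mathbf V^\dagger\mathbf W^{1/2}$, so interlacing gives $n\le\tilde n\le n+r$. Near the top of the spectrum the upper bound is almost attained, and every noise eigenvalue is compared with a threshold $r$ places too low. The next lemma is a form of eigenvalue sticking [21] that allows $r$ to grow. It is proved in the Supplemental Material.

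**Lemma 4.** *Under the assumptions of Theorem 2, there is an event $\mathcal H$, depending only on the eigenvalues of $\mathbf W$, with $P(\mathcal H^c)\le e^{-\ln^5N}$ and the following property. Given any spectrum in $\mathcal H$, with conditional probability $1-o(1)$,*
$$\tilde n(t_j)\ge n(t_{j-1})+r\qquad(2\le j\le N^{1-\delta}).\tag{16}$$
*Moreover $\tilde\lambda_r\ge z_++1/C$ with probability tending to one.*

*Proof of Theorem 2(a).* Use $L$ and $I$ from the proof of Theorem 1, and put $a=\pi\sqrt\beta\,r$. By interlacing and (11), the event $N_+\ge k$ implies $h\ge-a-CL^{2/3}$ on the shortened interval.

Conversely, $N_+\ge k$ holds if (16) holds, $\mathcal B_{\kappa L}$ occurs, and $h\ge-a+CL^{2/3}$ on the lengthened interval. The last two events are increasing, so FKG applies to them. The probability of $\mathcal H^c$ is negligible in comparison. Theorem 3, (15) and Lemma 4 give, after letting $\kappa\to0$,
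$$\ln P(N_+\ge k)=-\frac1{3\pi^2}\int_0^L(\sqrt2\,x-a)_+^2\,dx+o(L^3).$$
This is (4).

*Proof of (b).* The upper bound follows from (a), applied with a smaller $\delta$ if necessary, and from $N_+\le N$.

For the lower bound, let $k\to\infty$ with $k\le N^{1-\varepsilon}$, and put $b=\lceil(1+\frac\varepsilon2)\frac{\sqrt2}{\pi\sqrt\beta}\ln k\rceil$. With probability tending to one,
$$|n(t_j)-j|\le b\qquad(j\le k).\tag{17}$$
To see this for $j\ge\sqrt{\ln k}$, sum (10) with $x=(1+\frac\varepsilon4)\sqrt2\,\Lambda(t_j)$. Smaller $j$ follow from the monotonicity of $n$.

Suppose that all thresholds are at most $z_++o(1)$, and that for some integer $b'\le r-b-1$,
$$q_j\le z(t_{j-b'})\qquad(r<j\le k).\tag{18}$$
By Lemma 4, the first $r$ comparisons succeed with probability tending to one. For $r<j\le k$, (16) and (17) give $\tilde n(t_{j-b'})\ge j-b'-1-b+r\ge j$. Hence $N_+\ge k$ with probability tending to one.

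Take $\ln k=(1-\varepsilon)\min(\pi\sqrt{\beta/2}\,r,\ln N)$, so that $b\le(1-\frac\varepsilon2)r+1$. By (11), condition (18) holds with $b'=o(r)$. All thresholds are at most $z_++o(1)$, by (2) and because $\lambda_1-z_+\to0$ in probability. This proves (b).

*Proof of (c).* Write the data as $\mathbf Z+\mathbf F\mathbf D^{1/2}\mathbf V^T$, with independent standard Gaussian matrices $\mathbf Z$ and $\mathbf F$. The permuted data are $\mathbf Z'+\mathbf A$, where $\mathbf Z'$ is standard Gaussian and independent of the permuted signal $\mathbf A$.

Given $\mathbf F$, the columns $a_i$ of $\mathbf A$ are independent. With probability tending to one, all of them have $|a_i|^2\le N^{o(1)}$, and their entry averages satisfy $M\bar a_i^2\le N^{-1+o(1)}$. Exchangeability then gives $\|E[a_ia_i^T|\mathbf F]\|\le N^{-1+o(1)}$. The matrix Chernoff inequality [22] yields $\|\mathbf A\|\le N^{o(1)}$ with probability tending to one.

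Let $\mathbf Z''$ be another independent standard Gaussian matrix. Since $c\le1-\delta$, its least singular value is of order $\sqrt N$. So for some deterministic $\sigma$ with $\sigma^2\le N^{-1+o(1)}$, the singular values of $\sigma\mathbf Z''$ dominate those of $\mathbf A$ with probability tending to one.

This ordering survives the addition of Gaussian noise. When a Brownian matrix is added, singular values started in the open chamber stay there and solve [23]
$$dx_i=dB_i+\Big(\frac{M-N}{2x_i}+\sum_{j\ne i}\frac{x_i}{x_i^2-x_j^2}\Big)d\tau .$$
The drift of $x_i$ increases with each $x_j$, $j\ne i$. The difference of two solutions driven by the same noise therefore solves a linear system with nonnegative off-diagonal coefficients, and it stays nonnegative. Initial data on the boundary follow by approximation.

Thus, outside an event of vanishing probability, the permuted eigenvalues can be coupled to lie below $1+\sigma^2$ times those of a copy of $\mathbf W$. Apply (17) to this copy. The spacings $z(t_{j-1})-z(t_j)\asymp N^{-2/3}j^{-1/3}$ are much larger than $\sigma^2$ for $j\le N^{1-\varepsilon}$. So, with probability tending to one, the largest permuted eigenvalue is at most $z_++o(1)$, and the $j$-th is at most $z(t_{j-b-2})$ for all $b+3\le j\le k$.

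The thresholds obey the same bounds. This follows from a union bound for a fixed number of draws, and from Markov's inequality for exact conditional quantiles. Hence (18) holds with $b'=b+2$, provided $2b+3\le r$. The choice $\ln k=(1-\varepsilon)\min(\pi r/\sqrt8,\ln N)$ satisfies this for large $r$. ∎

To conclude, we have found the leading tail of the number of directions that parallel analysis retains in white Gaussian noise, for all $M\ge N$ and up to $k=N$. Its exponent is cubic in $\ln k$, in contrast with the $N^2$ large deviations of the Kaiser–Guttman count, so long runs of spurious components are far less rare. Under the assumptions of Theorem 2, each true factor shifts this tail by $\pi\sqrt{\beta/2}$ on the scale of $\ln k$. The over-extraction comes from the term-by-term comparison in (1). A rule that compares every eigenvalue with a quantile of the *largest* noise eigenvalue, as in [24], avoids it because $\tilde\lambda_{r+1}\le\lambda_1$.

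Several questions remain. We have estimated tail probabilities, and have not treated the point probabilities $P(N_+=k)$. For non-Gaussian data and correlation matrices, the tail is proved only after letting $N\to\infty$. For the permutation rule we have only a lower bound, which we do not expect to be sharp. It also excludes strong factors, which raise the permutation thresholds and act in the opposite direction [6].

---

[1] S. N. Majumdar and P. Vivo, Phys. Rev. Lett. **108**, 200601 (2012); arXiv:1112.5391.
[2] J. L. Horn, Psychometrika **30**, 179 (1965).
[3] A. Buja and N. Eyuboglu, Multivariate Behav. Res. **27**, 509 (1992).
[4] E. Saccenti and M. E. Timmerman, Psychometrika **82**, 186 (2017).
[5] E. Dobriban, Ann. Statist. **48**, 2824 (2020); arXiv:1710.00479.
[6] E. Dobriban and A. B. Owen, J. R. Stat. Soc. B **81**, 163 (2019); arXiv:1711.04155.
[7] T. Claeys, B. Fahs, G. Lambert and C. Webb, Duke Math. J. **170**, 2085 (2021).
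[8] P. Bourgade, P. Lopatto and O. Zeitouni, arXiv:2312.13335.
[9] E. Bolthausen, J.-D. Deuschel and G. Giacomin, Ann. Probab. **29**, 1670 (2001).
[10] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
[11] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).
[12] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
[13] K. Johansson, Duke Math. J. **91**, 151 (1998).
[14] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).
[15] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014).
[16] N. Kistler, in *Correlated Random Systems: Five Different Methods*, Lecture Notes in Math. **2143** (2015).
[17] A. M. Frieze, Discrete Math. **81**, 171 (1990).
[18] S. G. Bobkov and M. Ledoux, Geom. Funct. Anal. **10**, 1028 (2000).
[19] A. Soshnikov, J. Stat. Phys. **108**, 1033 (2002).
[20] N. S. Pillai and J. Yin, Ann. Appl. Probab. **24**, 935 (2014); Ann. Statist. **40**, 1737 (2012).
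[21] A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, Probab. Theory Relat. Fields **164**, 459 (2016).
[22] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
[23] M.-F. Bru, J. Multivariate Anal. **29**, 127 (1989).
[24] S. Kritchman and B. Nadler, Chemometr. Intell. Lab. Syst. **94**, 19 (2008).

## Supplemental Material

Put $w=(e^\zeta-i)/(e^\zeta+i)$, so that $|w|<1$ and $z=1+c+\sqrt c\,(w+1/w)$. With $\eta=\operatorname{Im}z$, define
$$T=\sum_i\frac{\lambda_i}{z-\lambda_i},\qquad T_0=\sqrt{MN}\,w,\qquad U=T-T_0,$$
$$\Delta=\sqrt{MN}\Big(\frac1w-w\Big)=\frac{2i\sqrt{MN}}{\cosh\zeta},\qquad\Theta=\frac{\eta|U|}{|z|}.$$
Here $T_0$ is the Marčenko–Pastur value of $T$, so $dY=U\,dz/z$. A prime denotes $d/d\zeta$, a subscript $1$ denotes evaluation at $\zeta_1$, and $f[z,z_1]=(f(z)-f(z_1))/(z-z_1)$. Direct computation gives
$$\eta=\tfrac12|z'|\sin2s,\qquad\Theta=\tfrac12|Y'|\sin2s,\qquad\frac{|z|}{\eta|\Delta|}=\frac1{\pi|\rho(\zeta)|\sin2s},\tag{S1}$$
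$$\frac{z'}{\Delta\,(z-z_1)}=\frac1{\Delta_1\sinh(\zeta-\zeta_1)},\qquad\frac{T_0[z,z_1]}{\Delta}\,dz=-d\ln(1-ww_1).\tag{S2}$$
The last identity also holds with $\bar z_1,\bar w_1$ in place of $z_1,w_1$, and $\mathcal K=\ln|(1-ww_1)/(1-w\bar w_1)|$. The function $\rho(\zeta)$ is continued by the exact formula in (6). It satisfies $|\rho(t+is)|\asymp\rho(t)$ for $s\le\pi/3$, and $|\rho(is)|\ge N/(C\cos^2s)$.

Integrate (5) by parts along the vector field $\psi_i=\lambda_i/(z-\lambda_i)$. There are no boundary terms, since $\psi_i$ vanishes at zero and the density vanishes at collisions. For a bounded function $\Phi$ with bounded derivatives, we obtain
$$E_\nu\Big[\Big(\frac\beta{2z}U(U-\Delta)+\Big(\frac\beta2-1\Big)\partial_zT+\mathcal AT\Big)\Phi+\sum_i\psi_i\,\partial_i\Phi\Big]=0,\tag{S3}$$
where
$$\mathcal Af=\frac{\sqrt\beta}{2i}\int\big(f[z,z_1]-f[z,\bar z_1]\big)\,d\nu(\zeta_1).$$

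Let $\mathcal S$ be the part of the strip where $s\le\pi/3$ or $|t|\le\pi/2-s$. On $\mathcal S$,
$$\frac{\sqrt{MN}\,\operatorname{Im}(1/w)}{|\Delta|}=\frac{\cos s}{2|w|}\ge\frac1C .$$
Since $\operatorname{Im}T<0$ and $U-\Delta=T-\sqrt{MN}/w$, it follows that
$$|\operatorname{Im}T|+|\Delta|+|U|\le C|U-\Delta|\quad\text{on }\mathcal S.\tag{S4}$$
We also have $|\partial_zT|\le|\operatorname{Im}T|/\eta$ and $\sum_i|\psi_i\partial_iT|\le|z||\operatorname{Im}T|/\eta^2$.

For an integer $p\geq1$, take $\Phi=U^{p-1}\bar U^p/(U-\Delta)$ in (S3). With $\mathcal R=\eta|\mathcal AT|/|U-\Delta|$, this gives
$$E_\nu\Theta^{2p}\le CE_\nu\big[(1+\mathcal R)\Theta^{2p-1}\big]+Cp\,E_\nu\Theta^{2p-2}.$$
By Hölder's inequality, with norms taken under $P_\nu$,
$$\|\Theta\|_{2p}\le C\big(\sqrt p+\|\mathcal R\|_{2p}\big)\quad\text{on }\mathcal S.\tag{S5}$$
For $\nu=0$ we have $\mathcal R=0$. Hence $Ee^{\Theta^2/C}\le2$, and $\|Y'(t+is)\|_p\le C\sqrt p/s$ for $s\le\pi/4$.

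*Proof of Lemma 1.* Let $\mathrm{Ent}$ be the relative entropy of $P_\nu$, which is finite because $h$ is bounded. Put $b^2=1+\mathrm{Ent}$. The entropy inequality gives $E_\nu\Theta^2\le Cb^2$ on $\mathcal S$.

For $\zeta_0\in\mathcal D_L$, follow the polygonal path from $i\pi/2$, where $Y=0$, through $i\pi/4$ and $t_0+i\pi/4$ to $\zeta_0$. Equation (S3) with $\Phi=1$ gives
$$E_\nu Y(\zeta_0)=\int E_\nu\Big[\frac{U^2}z+\Big(1-\frac2\beta\Big)\partial_zT+\frac2\beta\mathcal AT\Big]\frac{dz}\Delta.$$
By (S2), the terms containing $T_0$ contribute
$$-\frac12\Big(1-\frac2\beta\Big)\ln(1-w_0^2)+\frac i{\sqrt\beta}\int\ln\frac{1-w_0w_1}{1-w_0\bar w_1}\,d\nu .$$
The imaginary part of this, multiplied by $\sqrt\beta$, is $\mathcal K\nu(\zeta_0)+O(1)$.

It remains to bound the terms containing $U$. Each point $z$ of the path is the center of a disc of radius $\eta/C$ in $z(\mathcal S)$. By Cauchy's formula, $U^2/z$ and $\partial_zU$ have $L^1(P_\nu)$ norms at most $Cb^2|z|/\eta^2$.

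If $z_1$ lies in the concentric disc of half that radius, Cauchy's formula bounds the norm of $U[z,z_1]$ by $Cb|z|/\eta^2$. The same bound holds for $U[z,\bar z_1]$, because $|z-\bar z_1|\ge\eta$. For other $z_1$ we have $|\zeta-\zeta_1|\ge s_1/C$, and both norms are at most
$$Cb\,\frac{|z|}{\eta^2}+Cb\,\frac{|z_1|}{\eta_1|z-z_1|}.$$
By (S1), (S2) and (6),
$$\int\frac{|z|}{\eta^2}\frac{|dz|}{|\Delta|}\le C\int\frac{|d\zeta|}{|\rho|\sin^22s}\le\frac C{s_0\rho(t_0)},$$
$$\int_{|\zeta-\zeta_1|\ge s_1/C}\frac{|z_1|}{\eta_1|z-z_1|}\frac{|dz|}{|\Delta|}\le\frac{C\ln(e/s_1)}{s_1\rho(t_1)}.$$
Since $\|\nu\|\le L^3$, we conclude that
$$|E_\nu h-\mathcal K\nu|\le C\big(1+L^{-10}b^2+L^{-6}b\big)\quad\text{on }\mathcal D_L.\tag{S6}$$

Jensen's inequality gives $\mathrm{Ent}\le\langle\nu,E_\nu h-Eh\rangle$. Insert (S6) for $\nu$ and for $0$, and use $\mathcal E(\nu)\le CL^7$. This yields $b^2\le CL^7$, so the right side of (S6) is $O(1)$. The second formula of the lemma follows by integrating the first along $\gamma\nu$, $0\le\gamma\le1$. ∎

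*Proof of Lemma 2.* Write $I=[t',t'']$. For $0<y\le|I|$, join $t'+iy$ to $t''+iy$ through height $|I|$. The bound on $Y'$ gives
$$\|Y(t'+iy)-Y(t''+iy)\|_p\le C\sqrt p\,\ln(e|I|/y).$$
The boundary singularities of $Y$ are logarithmic, so Cauchy's theorem applies to the rectangle $I\times[0,s]$. It gives
$$|I|\,|h_I-h_{I+is}|\le\sqrt\beta\int_0^s|Y(t'+iy)-Y(t''+iy)|\,dy.$$
This proves (a). For (b), take $s=|I|$ in (a), and then integrate $Y'$ horizontally and vertically.

Monotonicity of $n$ gives
$$h_{[t,\,t+1/\rho(t)]}-C\le h(t)\le h_{[t-1/\rho(t),\,t]}+C.$$
So (b) implies (c) under $P$.

This argument for (c) uses only heights $s\le L^{-4}$. By (S5), it extends to $P_\nu$ once we show that $\|\mathcal R\|_{2p}\le C$ at these heights. With $s_1=1/L$, equations (S1) and (S2) give
$$\frac{\eta\,\big(|T_0[z,z_1]|+|T_0[z,\bar z_1]|\big)}{|\Delta|}\le\frac{Cs}{s_1},\qquad\frac\eta{|z-z_1|}\le\frac{Cs}{s_1}\min\Big(1,\frac{|\Delta|}{|\Delta_1|}\Big).$$
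The second bound uses $|\sinh(\zeta-\zeta_1)|\ge s_1e^{|t-t_1|}/C$ and $|\Delta/\Delta_1|\le Ce^{|t-t_1|}$. By (S1) we also have $|U_1/\Delta_1|\le CL^{-10}\Theta_1$. Together with (S4), these give
$$\mathcal R\le CL^{-3}\int\big(1+L^{-10}\Theta_1\big)\,d|\nu|.$$
Lemma 1 and the Cauchy–Schwarz inequality give $P_\nu(\Theta_1>x)\le e^{CL^7-x^2/C}$. Hence $\|\Theta_1\|_{2p}\le CL^4$ under $P_\nu$ for $p\le L$, and $\|\mathcal R\|_{2p}\le C$. ∎

*Proof of Lemma 4.* Let $e$ be a real number outside the spectrum of $\mathbf W$, and put $\mathbf T=\mathbf W(e-\mathbf W)^{-1}$. Compare the two Schur complements of
$$\begin{pmatrix}\mathbf W-e&\mathbf W^{1/2}\mathbf V\\ \mathbf V^\dagger\mathbf W^{1/2}&-\mathbf D^{-1}\end{pmatrix}.$$
They show that the perturbation adds exactly $r$ eigenvalues above $e$ whenever
$$\mathbf V^\dagger\mathbf T\mathbf V>\mathbf D^{-1}.\tag{S7}$$

Let $\mathcal H$ be the event that $\Theta(t_j+i/j)\le\ln^3N$ for $2\le j\le N^{1-\delta}$. It has the stated probability by (S5). At $\zeta=t_j+i/j$ we have $w=1+o(1)$ and
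$$\eta\asymp|\Delta|^{-1}\asymp z(t_{j-1})-z(t_j)\asymp N^{-2/3}j^{-1/3}\ge N^{-1+\delta/3}.$$
Since $|\operatorname{Im}T_0|\le|\Delta|$, on $\mathcal H$ we get
$$\eta^2\sum_i\frac{\lambda_i}{|z-\lambda_i|^2}=\eta\,|\operatorname{Im}T|\le C\ln^3N.$$
So $[z(t_j),z(t_{j-1})]$ contains $O(\ln^3N)$ eigenvalues. It therefore contains a point $e$ with $|z-\lambda_i|\le C\ln^3N\,|e-\lambda_i|$ for all $i$. At this point,
$$|T(e)-T_0(z)|\le\frac{C\ln^6N}{\eta}=o(N),\qquad\|\mathbf T\|_{\rm HS}^2\le4N+\frac{C\ln^9N}{\eta^2}\le N^{2-\delta/2}.$$

Given the eigenvalues, the eigenvectors of $\mathbf W$ are Haar distributed. Write a uniform unit vector as a normalized Gaussian vector, and apply Bernstein's inequality to the traceless part of $\mathbf T$. For each fixed unit vector $v$, this gives
$$|v^\dagger\mathbf Tv-T(e)/N|\le N^{-1}\ln^2N\,\|\mathbf T\|_{\rm HS},$$
except with probability $Ce^{-\ln^2N/C}$. Use polarization, a union bound over $j$ and the $r^2$ entries, and $r\le N^{o(1)}$. We obtain $\mathbf V^\dagger\mathbf T\mathbf V=c^{-1/2}\mathbf 1+o(1)$ in operator norm, simultaneously for all $j$. Since $\mathbf D\ge\sqrt c+\delta$, condition (S7) holds, and (16) follows.

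Finally, take $e$ at a small fixed distance above $z_+$. The Marčenko–Pastur law and $\lambda_1-z_+\to0$ give $T(e)/N=c^{-1/2}w(e)+o(1)$ and $\|\mathbf T\|=O(1)$ in probability. As $w(e)$ is close to $1$, the same argument gives (S7). Hence $\tilde\lambda_r>e$ with probability tending to one. ∎
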